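# Limits to ROC monotonicity for training sets that contain outliers

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Contamination; Outlier; Partial order; Receiver operating characteristic; Area under the curve; Simpson's paradox.

*MSC 2020:* Primary 62C05; secondary 62G35, 62H30

**Abstract:** Suppose that two class densities are learned exactly from a population in which each class contains a fraction $\epsilon$ of outliers, and that the resulting likelihood ratio is tested on clean data. Chang (2020) gave conditions under which lowering $\epsilon$ cannot lower the receiver operating characteristic (ROC) curve. We determine how far this conclusion extends. It holds for all clean densities if and only if the two outlier distributions are identical or mutually singular. For $\epsilon_1<\epsilon_2\le 1/3$, the supremum over all densities of the area lost by lowering the level from $\epsilon_2$ to $\epsilon_1$ is exactly $\epsilon_1\epsilon_2/(1+\sqrt{\epsilon_1\epsilon_2})^2$. We then fix any clean model whose likelihood ratio has a continuous positive density near some threshold, and take the worst case over outlier densities. As $\epsilon_2\to0$, the lost area has order $\epsilon_1\epsilon_2$. The lost detection rate, at the false alarm rate of that threshold, has order $\epsilon_1\min\{1,\epsilon_2^{3/2}/(\epsilon_2-\epsilon_1)\}$, and we find its leading constant when $\epsilon_2^{3/2}=o(\epsilon_2-\epsilon_1)$. The total variation of this detection rate in $\epsilon$ can be arbitrarily large.

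## 1. INTRODUCTION

Removing outliers from a training set is expected to improve a classifier. Chang (2020) made this precise through partial order relations that compare rankings with those of the optimal classifier. When the contaminated densities are learned without estimation error, the error rate of the resulting Bayes classifier is nondecreasing in the contamination level. For ROC curves, Propositions 2 and 3 of that paper give the same conclusion if one class is uncontaminated or if both classes share one outlier distribution. The paper remarks that the conclusion can fail otherwise, but does not say when or by how much.

Another favourable case is label noise. At moderate class-dependent rates it preserves the ranking given by the likelihood ratio (Scott, Blanchard, & Handy, 2013) and the maximizers of the area under the curve, or AUC (Menon et al., 2015). The literature on robust and misspecified tests mainly concerns tests based on many observations (e.g., Huber, 1965; Foutz & Srivastava, 1977; Vallinayagam, Pensia, & Jog, 2026). Chen & Feng (2026) convert excess error on a training mixture into excess error on a target population. Movahhedrad, Hasani Balyani, & Mousavi Davoudi (2026) compare the AUCs of fixed scores as the test mixture changes. To our knowledge, the harm that cleaner training data can do to an ROC curve has not been determined.

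In this paper, we lower the contamination level from $\epsilon_2$ to $\epsilon_1$ and study the resulting loss. Comparison with the optimal curve gives an elementary bound of order $\epsilon_1$. We show that the worst loss of area is of second order, and we compute it exactly for $\epsilon_2\le1/3$. We also show that Chang's assumption of identical outlier distributions has exactly one alternative among assumptions on the outliers alone, namely mutual singularity.

Smoothness of the clean model does not restore monotonicity. Fix any clean model that is regular in the sense of Section 2.3, such as two normal classes with different means and a common variance. Halving a small level $\epsilon$ never increases the error rate. In the worst case over outlier densities, however, it costs order $\epsilon^2$ in AUC and order $\epsilon^{3/2}$ in detection rate. A much smaller cleaning step, of size $\epsilon^{3/2}$, can cost order $\epsilon$ in detection rate.

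Section 2 treats areas and Section 3 treats detection rates. Numerical examples appear in Section 4 and remaining questions in Section 5. All proofs are given in the Appendix.

## 2. COMPARISON OF AREAS UNDER ROC CURVES

Let $f=(f_1,f_2)$ be the clean densities of two classes on $\mathbf R^d$, and let $g=(g_1,g_2)$ be the outlier densities. Write $F_i,G_i$ for the corresponding distributions. In terms of the odds $s=\epsilon/(1-\epsilon)$, the learned test function is
$$r_s(x)=\frac{f_1(x)+sg_1(x)}{f_2(x)+sg_2(x)}\in[0,\infty],$$
which is needed only where $f(x)\neq0$. The optimal test function is $L=r_0$.

Consider classifiers that choose class 1 when $r_s$ exceeds a threshold, with randomization at the threshold. Let $R_s(\alpha)$ be their largest detection rate under $F_1$ when the false alarm rate under $F_2$ is $\alpha$. The function $R_s$ is nondecreasing and right-continuous on $(0,1)$. Its integral $A_s$ is the AUC.

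Throughout, $0<\epsilon_1<\epsilon_2<1$ are two levels with odds $a<b$. We measure the loss caused by cleaning through
$$\Delta(\alpha)=R_b(\alpha)-R_a(\alpha),\qquad \Delta_A=A_b-A_a,\qquad \Delta_+=\int_0^1\Delta(\alpha)_+\,d\alpha,$$
where $z_+=\max(z,0)$. Clearly $\Delta_A\le\Delta_+$.

Write $\det(u,v)=u_1v_2-u_2v_1$. The points $x,y$ are ranked according to the sign of
$$q_{xy}(s)=\det\big(f(x)+sg(x),\,f(y)+sg(y)\big).$$
This is a polynomial of degree at most two, with $s^2$ coefficient $c_{xy}=\det(g(x),g(y))$. The usual pairwise representation of the AUC (see Clémençon, Lugosi, & Vayatis, 2008) reads
$$A_s=\frac12+\frac12\iint q_{xy}(0)_+\operatorname{sgn}q_{xy}(s)\,dx\,dy.\tag{1}$$
The pairs that violate Chang's partial order relation between the two levels form the set
$$\Omega=\{(x,y):q_{xy}(0)>0,\ q_{xy}(a)\le0\le q_{xy}(b)\}.$$
Since $bq_{xy}(a)-aq_{xy}(b)=(b-a)\{q_{xy}(0)-abc_{xy}\}$, we have
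$$0<q_{xy}(0)\le ab\,c_{xy}\quad\text{on }\Omega.\tag{2}$$
Each violation is thus an instance of Simpson's (1951) paradox. The clean data and the outliers rank the pair in the same way, but one of their mixtures does not.

**Lemma 1.** *We have $\Delta_+\le W:=\iint_\Omega q_{xy}(0)\,dx\,dy$.*

### 2.1. Outlier distributions that preserve the order

Let $\Gamma=\iint(c_{xy})_+\,dx\,dy\in[0,1]$. By (1), the optimal AUC for separating $G_1$ from $G_2$ is $(1+\Gamma)/2$. In all limits below, $\epsilon_1$ may vary arbitrarily in $(0,\epsilon_2)$ unless a restriction is stated.

**Theorem 1.** *Fix the outlier densities $g$.*

*(i) For all clean densities and all levels, $\Delta_+\le ab\,\Gamma$.*

*(ii) For any given pair of levels, the following are equivalent:*

- *$R_a\ge R_b$ on $(0,1)$ for every $f$;*
- *$A_a\ge A_b$ for every $f$;*
- *$G_1$ and $G_2$ are identical or mutually singular.*

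*(iii) If $G_2\ll G_1$ or $G_1\ll G_2$, then $\sup_f\Delta_A/(\epsilon_1\epsilon_2)\to\Gamma$ as $\epsilon_2\to0$.*

**Remark 1:** Proposition 3 of Chang (2020) corresponds to $\Gamma=0$. Part (i) extends it to arbitrary outliers, and part (iii) shows that the factor $\Gamma$ is optimal.

### 2.2. The largest possible loss

**Theorem 2.** *If $\epsilon_2\le1/3$, then*
$$\sup_{f,g}\Delta_A=\sup_{f,g}\Delta_+=\frac{\epsilon_1\epsilon_2}{(1+\sqrt{\epsilon_1\epsilon_2})^2}.\tag{3}$$
*The supremum is approached by models in which the more contaminated training set gives the optimal ROC curve. The number $1/3$ cannot be replaced by a larger one.*

### 2.3. A fixed pair of clean densities

The extremal densities for Theorem 2 are piecewise constant. The same order of loss occurs in smooth models.

**Definition.** *The pair $f$ is regular at $t\in(0,\infty)$ if the distribution of $L$ under $F_2$ has a continuous positive density on a neighbourhood of $t$. We write $\varphi$ for the value of this density at $t$.*

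**Theorem 3.** *If $f$ is regular at $t$, then, as $\epsilon_2\to0$,*
$$\frac12\max_{0\le B\le1}B(1-tB)-o(1)\ \le\ \frac{\sup_g\Delta_A}{\epsilon_1\epsilon_2}\ \le\ 1.$$

The lower constant is always positive. Two normal classes with different means and a common variance are regular at every $t$, so for them it can be taken to be $1/2$.

## 3. COMPARISON OF DETECTION RATES

In this section, $f$ is fixed and regular at $t$, and the false alarm rate is $\alpha=F_2(L>t)$. The optimal ROC curve has slope $t$ and second derivative $-1/\varphi$ at this point.

### 3.1. Two contamination levels

Put $\omega=\epsilon_2^{3/2}/(\epsilon_2-\epsilon_1)$. For $0\le\lambda\le1$, define
$$K(\lambda)=\max_{0\le B\le\min(1,1/t)}B\cdot\max\Big\{\sqrt{1-tB}+\sqrt{\lambda t(1-B)},\ \sqrt{\lambda(1-tB)}+\sqrt{t(1-B)}\Big\}.$$

**Theorem 4.** *Let $f$ be regular at $t$, and let $\alpha=F_2(L>t)$.*

*(i) There are $c,C,\epsilon_0>0$, depending only on $f$ and $t$, such that for all $0<\epsilon_1<\epsilon_2\le\epsilon_0$,*
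$$c\,\epsilon_1\min(1,\omega)\le\sup_g\Delta(\alpha)\le C\,\epsilon_1\min(1,\omega).$$

*(ii) If $\epsilon_2\to0$ and $\omega\to0$, then*
$$\sup_g\Delta(\alpha)=(1+o(1))\sqrt{2/\varphi}\;K(\epsilon_1/\epsilon_2)\,\epsilon_1\omega.$$

**Remark 2:** At the point of slope $t=1$, part (ii) becomes
$$\sup_g\Delta(\alpha)\sim\frac{(2/3)^{3/2}}{\sqrt\varphi}\cdot\frac{\epsilon_1\epsilon_2}{\sqrt{\epsilon_2}-\sqrt{\epsilon_1}}.\tag{4}$$
For a given $\epsilon_2$, this expression increases as fewer outliers are removed.

### 3.2. Many contamination levels

To study gradual cleaning, define the upward variation of a function $u$ on $[0,b]$ by
$$V_b(u)=\sup\sum_j\{u(s_j)-u(s_{j-1})\}_+,$$
where the supremum is over $0\le s_0<\dots<s_k\le b$.

**Theorem 5.** *Let $b>0$. For all $f$ and $g$, we have $V_b(s\mapsto A_s)\le b^2\Gamma$. In contrast, if $f$ is regular at $t$ and $\alpha=F_2(L>t)$, then*
$$\sup_g V_b\big(s\mapsto R_s(\alpha)\big)=\infty.$$

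The outliers in the second statement are built from the planar point sets with many halving lines due to Erdős et al. (1973).

## 4. NUMERICAL EXAMPLES

**Example 1.** Let the densities take the following values on three disjoint cells of unit volume, and vanish elsewhere.

| Cell | $f_1$ | $f_2$ | $g_1$ | $g_2$ | $r_s$ |
|---|---|---|---|---|---|
| $C_0$ | 8/9 | 0 | 0 | 0 | $\infty$ |
| $C_1$ | 1/9 | 8/9 | 5/9 | 0 | $(1+5s)/8$ |
| $C_2$ | 0 | 1/9 | 4/9 | 1 | $4s/(1+9s)$ |

Cell $C_2$ is ranked above $C_1$ exactly when $1/16<\epsilon<1/4$. The AUC is $76/81$ on that interval. It takes its optimal value $77/81$ for both $\epsilon<1/16$ and $\epsilon>1/4$. The difference $1/81$ equals the right side of (3) at the levels $1/16$ and $1/4$.

**Example 2.** Let $F_1=N(2,1)$, $F_2=N(0,1)$ and $t=1$, so that $\alpha\approx0.159$ and $\varphi\approx0.121$. Suppose the level is halved from $\epsilon$ to $\epsilon/2$, and let $\epsilon\to0$. By Theorem 3, the worst loss of AUC lies asymptotically between $\epsilon^2/4$ and $\epsilon^2/2$. By (4), the worst loss of detection rate is asymptotically about $2.67\,\epsilon^{3/2}$.

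## 5. DISCUSSION

Chang (2020) asks for a useful partial order associated with the AUC. Theorems 1 and 3 limit what such an order can deliver. Any relation that implies the ordering of AUCs must fail to rank some cleaner training set as at least as good as a more contaminated one, even for normal classes and arbitrarily small contamination. For $\epsilon_2\le1/3$, Theorem 2 gives the exact tolerance needed to restore the comparison over all models.

Our lower bounds are worst-case statements, and the extremal densities depend on the levels being compared. We have not determined the supremum in (3) for $\epsilon_2>1/3$, the exact constant in Theorem 3, or the constant in Theorem 4 when $\omega$ does not tend to zero. Estimation error and class-dependent contamination levels are also left for future work.

## BIBLIOGRAPHY

Chang, L.-B. (2020). Partial order relations for classification comparisons. *The Canadian Journal of Statistics*, 48.

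Chen, A. & Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.

Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36, 844–874.

Erdős, P., Lovász, L., Simmons, A., & Straus, E. G. (1973). Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory*, North-Holland, 139–149.

Foutz, R. V. & Srivastava, R. C. (1977). The performance of the likelihood ratio test when the model is incorrect. *The Annals of Statistics*, 5, 1183–1194.

Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics*, 36, 1753–1758.

Menon, A. K., van Rooyen, B., Ong, C. S., & Williamson, R. C. (2015). Learning from corrupted binary labels via class-probability estimation. *32nd International Conference on Machine Learning*, 125–134.

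Movahhedrad, M., Hasani Balyani, H., & Mousavi Davoudi, S. P. (2026). When does an AUROC comparison survive a change in population mix? arXiv:2611.19762.

Scott, C., Blanchard, G., & Handy, G. (2013). Classification with asymmetric label noise: consistency and maximal denoising. *JMLR: Workshop and Conference Proceedings*, 30.

Simpson, E. H. (1951). The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society, Series B*, 13, 238–241.

Vallinayagam, S., Pensia, A., & Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

## APPENDIX

**Proof of Lemma 1.** Append an independent uniform variable to the observation, and use it to break ties in both $r_a$ and $r_b$. This leaves the ROC curves unchanged. Cut each ranking into $J$ consecutive blocks of $(F_1+F_2)$-mass $2/J$. Let $C_{ij}$ be the intersection of the $i$th block for $a$ with the $j$th block for $b$.

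Every ordering of the cells gives a polygonal ROC curve with edges $(F_2(C),F_1(C))$. The polygon for the lexicographic order in $(i,j)$ meets the ROC curve of $r_a$ at all block boundaries. Both curves are monotone, so their $L^1$ distance is at most $J\cdot J^{-2}=1/J$. The same holds for the lexicographic order in $(j,i)$ and $r_b$.

Pass from the first ordering to the second by adjacent transpositions, exchanging each discordant pair once. Moving $C$ above $C'$ changes the polygon by a parallelogram of signed area
$$F_1(C)F_2(C')-F_2(C)F_1(C')=\iint_{C\times C'}q_{xy}(0).$$
The polygon moves only upward if this area is positive, and only downward if it is negative. For an exchanged pair, $C$ lies in a strictly lower block than $C'$ for $a$ and in a strictly higher block for $b$. Hence $q_{xy}(a)\le0\le q_{xy}(b)$ on $C\times C'$, and the upward areas sum to at most $W$. Thus $\Delta_+\le W+2/J$ for every $J$. ■

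**Proof of Theorem 1.** Part (i) follows from Lemma 1 and (2).

If $G_1=G_2$, then $\Gamma=0$. If they are mutually singular, we may assume $g_1g_2\equiv0$. For a pair in $\Omega$, (2) gives $g_1(x)g_2(y)>0$, so $g_2(x)=g_1(y)=0$. Then $q_{xy}$ is nondecreasing on $[0,\infty)$, which is impossible in $\Omega$. In both cases $\Delta_+=0$. Right-continuity gives $R_a\ge R_b$, which in turn implies $A_a\ge A_b$.

Now suppose that $G_1,G_2$ are neither identical nor mutually singular. The sets $\{g_1>0\}$ and $\{g_2>0\}$ overlap in positive measure, and $g_1/g_2$ is not a.e. constant on their union. It is therefore nonconstant on one of them. Exchanging the classes preserves $A_s$, so we may assume it is nonconstant on $S_\ell=\{g\ne0,\ g_1\ge\ell g_2\}$ for some $\ell>0$.

Take $0<a'<a<b'<b$, and put $p=\sqrt{a'b'}$ and $p'=(\sqrt{a'}+\sqrt{b'})^2/\ell$. Define a linear map $M$ by
$$M(1,0)=(p,p'),\qquad M(\ell,1)=(0,p).$$
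Then $Mg\ge0$ on $S_\ell$, and
$$\det(M+sI)=(p+s)^2-s\ell p'=(s-a')(s-b').$$

Choose $S\subset S_\ell$ such that $g_1/g_2$ is not a.e. constant on $S$, the complement of $S$ has positive measure, and both coordinates of $\int_SMg$ are below 1. Set $f=Mg$ on $S$. Then
$$q_{xy}(s)=(s-a')(s-b')\,c_{xy}\qquad(x,y\in S).$$
On $S$, the score $r_s$ lies between $s\ell/(p+s)$ and $(p+s)/p'$.

Spread the remaining mass of $f_i$ uniformly over a set $T_i$, where $S,T_1,T_2$ are disjoint and $g$ is bounded on $T_1\cup T_2$. If these two sets are small enough, $T_1$ ranks above $S$ and $T_2$ ranks below $S$ at both levels. By (1),
$$\Delta_A=a'b'\iint_{S\times S}(c_{xy})_+>0.\tag{5}$$
This proves (ii).

For (iii), we may assume $\Gamma>0$ and $G_2\ll G_1$. As $\ell\downarrow0$, the sets $S_\ell$ increase to $\{g\ne0\}$ up to a null set. We can thus fix $\ell$ and $S$, with complement of positive measure, so that the integral in (5) is arbitrarily close to $\Gamma$. The entries of $M$ are $O(b)$, so the mass condition holds for all small $b$. Let $a'\uparrow a$ and $b'\uparrow b$, and combine with (i). ■

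**Proof of Theorem 2.** Let $\rho$ denote the right side of (3). Put $\sigma=\sqrt{ab}$ and
$$h(D)=\sqrt{(1+aD)(1+bD)}+\sigma D,\qquad 0\le D\le1.$$
Then $\rho=ab/h(1)^2$. Since $a<b\le1/2$, we have $\sigma\le1/2$ and $h\le2$.

*Step 1: Splitting points.* Fix $x$ with $f(x)\ne0$. For real $z$, define vectors $f^z,g^z$ by
$$f^z+ag^z=(1+z)\{f(x)+ag(x)\},\qquad f^z+bg^z=(1-z)\{f(x)+bg(x)\}.$$
They are affine in $z$. The values of $z$ with $f^z,g^z\ge0$ form a closed interval containing 0. It lies in $(-1,1)$, because the two left sides are then nonnegative and vanish together. At each endpoint, one of the four coordinates vanishes.

Write $(f(x),g(x))$ as a convex combination of the endpoint values, and assign the two summands to two copies of $x$. This measurable operation preserves the distributions of $r_a$ and $r_b$ in both classes. The proof of Lemma 1 applies unchanged on the enlarged space. It therefore suffices to prove $W\le\rho$ when $f_1f_2g_1g_2\equiv0$.

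*Step 2: Two types of pairs.* Let $X,Y,X',Y'$ be the disjoint sets on which the only vanishing coordinate is $g_2,f_1,g_1,f_2$, respectively. If $(x,y)\in\Omega$, then (2) shows that $f_1(x),g_1(x),f_2(y),g_2(y)$ are positive. The linear coefficient of $q_{xy}$ must be negative, so
$$f_2(x)g_1(y)+g_2(x)f_1(y)>0.$$
Hence $\Omega\subset(X\times Y)\cup(Y'\times X')$. Write $W=W_1+W_2$ accordingly, and put $D=G_2(Y)$ and $D'=G_1(Y')$. We claim that
$$W_1\le\frac{abD(1-D')}{h(D)^2},\qquad W_2\le\frac{abD'(1-D)}{h(D')^2}.\tag{6}$$
Exchanging the classes exchanges the two claims, so we prove the first.

*Step 3: Proof of (6).* Assume $W_1>0$. On $\Omega_1=\Omega\cap(X\times Y)$, let $w=q_{xy}(0)=f_1(x)f_2(y)$. From (2) and $q_{xy}(a)\le0$,
$$w\le ab\,g_1(x)g_2(y),\qquad f_2(x)g_1(y)\ge g_1(x)f_2(y)+f_1(x)g_2(y)+\frac{a+b}{ab}\,w.\tag{7}$$
Put $\gamma=G_1(X)$ and $E=1-D'$, and define $n>0$ by $n\gamma=\iint_{\Omega_1}g_1(x)f_2(y)$. Then $n\le F_2(Y)$, so $F_2(X)\le1-n$. Also $G_1(Y)\le E-\gamma$.

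The first inequality in (7) gives $W_1\le ab\gamma D$. Together with the Cauchy–Schwarz inequality, it also gives
$$n\gamma\iint_{\Omega_1}f_1(x)g_2(y)\ge\Big(\iint_{\Omega_1}\sqrt{w\,g_1(x)g_2(y)}\Big)^2\ge\frac{W_1^2}{ab}.$$
Integrating the second inequality in (7) now yields
$$(1-n)(E-\gamma)\ge n\gamma+\frac{W_1^2}{ab\,n\gamma}+\frac{a+b}{ab}W_1.$$
Cancel $n\gamma$, and apply the arithmetic–geometric mean inequality to $nE+W_1^2/(abn\gamma)$. Writing $W_1=abDEu^2$ and $\gamma=Ez^2$, so that $z\ge u>0$, we obtain
$$1\ge z^2+\frac{2\sigma Du^2}{z}+(a+b)Du^2.$$

If $u\ge\sigma D$, the right side is nondecreasing in $z\ge u$. Hence $1\ge u^2\{1+(a+b)D\}+2\sigma Du$, that is,
$$(1-\sigma Du)^2\ge u^2(1+aD)(1+bD).$$
Since $\sigma Du\le1/2$, this gives $uh(D)\le1$. If instead $u<\sigma D$, then $uh(D)\le\frac12\cdot2=1$. This proves (6).

*Step 4: Adding the two bounds.* The function $h$ is concave and $h(0)=1\ge h(1)/2$. Therefore $h(D)\ge h(1)(1+D)/2$, and (6) gives $W\le\rho H$, where
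$$H=\frac{4D(1-D')}{(1+D)^2}+\frac{4D'(1-D)}{(1+D')^2}.$$
Let $S$ and $P$ be the sum and product of the numbers $(1-D)/(1+D)$ and $(1-D')/(1+D')$, both of which lie in $[0,1]$. Expansion gives
$$(1+S+P)(1-H)=1-S+P(2S^2+2S-3-4P).$$
The right side is concave in $P$, and $(S-1)_+\le P\le S^2/4$. At the lower endpoint it equals $1-S$ if $S\le1$, and $2S(S-1)^2$ otherwise. At the upper endpoint it equals $(1-S)^2(S+2)^2/4$. These values are nonnegative, so $H\le1$. Thus $\Delta_A\le\Delta_+\le\rho$.

*Step 5: Sharpness.* Put $\theta=\sqrt\rho$ and $\gamma=\rho/(ab)<1$. Then $(1-\theta)^2=\gamma(1+a)(1+b)$, so $2\theta+(1+a+b)\gamma=1$. On three disjoint cells of unit volume, let $(f_1,f_2,g_1,g_2)$ equal
$$(1-\theta,0,0,0),\qquad(\theta,1-\theta,\gamma,0),\qquad(0,\theta,1-\gamma,1).$$
The first cell always ranks highest. For the other two,
$$q(s)=(\theta+s\gamma)(\theta+s)-s(1-\theta)(1-\gamma)=\gamma(s-a)(s-b).$$
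The ROC curve is therefore optimal for $s>b$, while $A_s=A_0-\rho$ for $a<s<b$. Apply this construction with $a',b'$ in place of $a,b$, where $a'<a<b'<b$. Letting $a'\uparrow a$ and $b'\uparrow b$ proves (3).

*Step 6: The range of levels.* Let $1/2<k<1$, and replace the last two cells by
$$(k/2,\ 3/4,\ 1/4,\ 0),\qquad(0,\ 1/4,\ 3/4,\ 1/(2k)).$$
Put the remaining $f_1$-mass on the first cell and the remaining $g_2$-mass on a fourth cell. Now $q(s)=(s-k)^2/(8k)$. Moving a little $f_1$-mass from the second cell to the first splits the double root. Hence there are odds $a<b$ arbitrarily near $k$ with $\Delta_A$ arbitrarily near $k/8$. The right side of (3) tends to $k^2/(1+2k)^2<k/8$, so (3) fails at levels arbitrarily close to $1/3$. ■

**Two devices for the remaining proofs.**

*Missing mass.* It suffices to construct nonnegative $g_1,g_2$ that have integrals at most 1 and vanish where $f_2=0$. For such functions, $r_s=\infty$ wherever $f_2=0<f_1$, so $R_s$ is continuous on $(0,1)$. Add the missing mass on a set $T$ with $F_1(T)+F_2(T)\le\delta$. Only the scores on $T$ change. Thus $A_s$ changes by at most $\delta$, and the new detection rate lies between $R_s(\alpha-\delta)-\delta$ and $R_s(\alpha+\delta)+\delta$. We may then let $\delta\downarrow0$. Below, $g=0$ wherever it is not specified.

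*Steering.* Let $\tau(s)=\tau_0+vs$ with $v\ne0$. To *steer* a subset of $\{f_2>0\}$ along $\tau$ means to define on it
$$g_2=\frac{(\tau_0-L)f_2}{abv},\qquad g_1=vf_2+\{\tau_0+(a+b)v\}g_2.\tag{8}$$
Substitution gives the following identity, which also holds when $a=b$:
$$r_s=\tau(s)-\frac{v\,g_2\,(s-a)(s-b)}{f_2+sg_2}.\tag{9}$$
In particular, $r_a=\tau(a)$ and $r_b=\tau(b)$.

Suppose that $b|v|\to0$, that $\tau_0\to t$, and that $\operatorname{sgn}(v)(t-L)$ is bounded below by a positive constant on the set. Then eventually $g_2>0$, and $|v|f_2/g_2=abv^2/|\tau_0-L|\to0$. Hence, uniformly on the set,
$$g_1=(t+o(1))\,g_2>0.\tag{10}$$

**Proof of Theorem 3.** The upper bound follows from Theorem 2. For the lower bound, fix $B\in(0,1)$ and $k>0$ with $\varphi k^2/2+tB<1$. Put $w=k\sqrt b$, and take $b'>b$.

On $Z=\{t-w\le L<t\}$, set $g=((t-L)f_2/b',\,0)$. There, $r_s=t-(1-s/b')(t-L)$. For $s\le b$, this modification preserves the ranking of all points.

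Let $\tau$ be the line with
$$\tau(a)=t-(1-a/b')w/2,\qquad\tau(b)=t-(1-b/b')w.$$
As $b'\downarrow b$, its slope tends to $w/(2b)$ and its intercept to $t-w/2$. For each pair of levels, choose $b'$ so close to $b$ that $v\sim w/(2b)$ and $\tau_0\to t$.

Fix a small $\eta>0$. Since $abv\to0$ and $F_2$ is nonatomic, there is a set $Y\subset\{t-2\eta<L<t-\eta\}$ with $\int_Y(\tau_0-L)\,dF_2=abvB$. Steer $Y$ along $\tau$. By (8) and (10),
$$\int g_2=B,\qquad\int g_1\le\varphi k^2/2+tB+o(1)<1.$$

Apart from null sets, the only rankings that differ at $a$ and $b$ are those between $Y$ and $Z'=\{t-w<L<t-w/2\}$. The set $Z'$ ranks below $Y$ at $a$ and above $Y$ at $b$. By (1),
$$\Delta_A=\int_{Z'}\int_Y\{L(x)-L(y)\}\,dF_2(y)\,dF_2(x)\sim\frac{\varphi w}{2}\,abvB\sim\frac{\varphi k^2B}{4}\,ab.$$
Let $\varphi k^2/2\uparrow1-tB$, and maximize over $B$. ■

**Proof of Theorem 4.** Replacing $\epsilon_1,\epsilon_2$ by $a,b$ changes the stated expressions by factors $1+o(1)$. We therefore take $\omega=b^{3/2}/(b-a)$.

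*Upper bounds.* All estimates here are uniform in $g$. For $s\in\{a,b\}$, let $\psi_s\in[0,1]$ be the test attaining $R_s(\alpha)$, and let $t_s\in[0,\infty)$ be its threshold. All tests are set to zero on $\{f=0\}$. Every test $\psi$ satisfies the Neyman–Pearson inequality
$$\int(\psi_s-\psi)\{f_1-t_sf_2+s(g_1-t_sg_2)\}\ge0.\tag{11}$$

Let $Q(z)$ be the integral of $|L-z|\,dF_2$ over the set where $L$ lies between $t$ and $z$. It is nondecreasing as $z$ moves away from $t$, and $Q(z)\sim\varphi(z-t)^2/2$ as $z\to t$. We claim that
$$Q(t_s)\le s\int\psi_sg_1\ \text{ if }t_s\ge t,\qquad Q(t_s)\le st\int(1-\psi_s)g_2\ \text{ if }t_s\le t.\tag{12}$$
Indeed, $(t_s-L)_+f_2\le sg_1$ wherever $\psi_sf_2>0$. Among tests with false alarm rate $\alpha$, the integral $\int\psi\,(t_s-L)_+\,dF_2$ is minimized by $\psi=\mathbf 1\{L>t\}$. For $t_s\ge t$ the minimum is $Q(t_s)$, which proves the first inequality. The second follows in the same way from $(L-t_s)_+f_2\le st_sg_2$ on $\{(1-\psi_s)f_2>0\}$. In particular, $t_s=t+O(\sqrt s)$.

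Apply (11) with $s=a$ and $\psi=\mathbf 1\{L>t\}$. Since $R_b\le R_0$,
$$\Delta(\alpha)\le R_0(\alpha)-R_a(\alpha)\le a(1+t_a)=O(a).$$
Next, let $I_i=\int(\psi_b-\psi_a)g_i\in[-1,1]$. Comparing $\psi_a$ and $\psi_b$ in (11) at both levels gives
$$t_bI_2-\Delta(\alpha)/b\ \le\ I_1\ \le\ t_aI_2-\Delta(\alpha)/a.\tag{13}$$
Consequently,
$$\Delta(\alpha)\le\frac{ab}{b-a}(t_a-t_b)I_2=O(a\omega).\tag{14}$$
This proves the upper bound in (i).

Now let $\omega\to0$, assume $\Delta(\alpha)>0$, and put $B=|I_2|$. By (13) and (14), $I_1=tI_2+o(1)$. Thus $B\le\min(1,1/t)+o(1)$.

If $t_b>t_a$, then $I_2=-B$ by (14). Hence $\int\psi_bg_1\le1-tB+o(1)$ and $\int(1-\psi_a)g_2\le1-B$. By (12),
$$t_b-t_a\le(t_b-t)_++(t-t_a)_+\le\sqrt{2/\varphi}\Big\{\sqrt{b(1-tB)_+}+\sqrt{at(1-B)}\Big\}+o(\sqrt b).$$
If $t_b<t_a$, then $I_2=B$. The same argument bounds $t_a-t_b$, with $a$ and $b$ exchanged inside the braces. Substitution into (14) proves the upper bound in (ii).

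*Lower bounds.* Fix $0<B<\min(1,1/t)$ and $0<\kappa_0<1$. Choose $\eta\in(0,1/3)$ so small that $[t-\eta,t+\eta]$ lies in the neighbourhood of regularity and
$$(1+2\eta)tB+\kappa_0^2(1-tB)<1,\qquad(1+2\eta)B+\kappa_0^2(1-B)<1.\tag{15}$$
Let $b\to0$, and let $\kappa\in(0,\kappa_0]$ vary with the levels so that $\kappa\omega\to0$. Take $(s_1,s_2)$ to be either $(b,a)$ or $(a,b)$, and define
$$d_1=\kappa\sqrt{\frac{2s_1(1-tB)}{\varphi}},\quad d_2=\kappa\sqrt{\frac{2s_2t(1-B)}{\varphi}},\quad v=\frac{d_1+d_2}{s_1-s_2},\quad m=\frac{ab|v|B}{\eta}.$$
Then $b|v|$ has order $\kappa\omega$, so $b|v|\to0$ and $m\to0$.

Choose sets $X,Y\subset\{f_2>0\}$, each of $F_2$-mass $m$, on which $\operatorname{sgn}(v)(t-L)$ lies in $(\eta^2,2\eta^2)$ and $(\eta-\eta^2,\eta)$, respectively. Choose $t'=t+O(m)$ so that $E=\{L>t'\}\setminus(X\cup Y)$ has $F_2$-mass $\alpha-m$. Let $\tau$ be the line with $\tau(s_1)=t'+d_1$ and $\tau(s_2)=t'-d_2$. Its slope is $v$, and its intercept tends to $t$.

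Steer $X\cup Y$ along $\tau$, and set
$$g=\Big(\frac{(\tau(s_1)-L)f_2}{s_1},\,0\Big)\quad\text{on }\{t'<L<\tau(s_1)\},$$
$$g=\Big(0,\,\frac{(L-\tau(s_2))f_2}{s_2\tau(s_2)}\Big)\quad\text{on }\{\tau(s_2)<L\le t'\}.$$
These two bands are eventually disjoint from $X\cup Y$. The first carries $g_1$-mass $\kappa^2(1-tB)(1+o(1))$, and the second carries $g_2$-mass $\kappa^2(1-B)(1+o(1))$. By (8), $X\cup Y$ carries $g_2$-mass at most $(1+2\eta)B+o(1)$. By (10) and (15), both total masses are eventually below 1.

On the first band, $r_{s_1}=\tau(s_1)$ and $r_{s_2}\ge L$. On the second, $r_{s_2}=\tau(s_2)$ and $r_{s_1}\le L$. Thus, outside $X\cup Y$, both $\{r_{s_1}\ge\tau(s_1)\}$ and $\{r_{s_2}>\tau(s_2)\}$ coincide with $E$.

Now tilt the steering lines of $X$ and $Y$ slightly about $s=(a+b)/2$. Increase the slope for the set with the larger values of $L$, and decrease it for the other. A small enough tilt preserves positivity and the mass bounds. By (9), the test with false alarm rate $\alpha$ then chooses class 1 on $E$ together with the set of smaller $L$ at level $a$. At level $b$, it chooses class 1 on $E$ together with the set of larger $L$. Therefore
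$$\Delta(\alpha)=|F_1(X)-F_1(Y)|\ge(\eta-3\eta^2)m=(1-3\eta)\frac{abB(d_1+d_2)}{b-a}.\tag{16}$$

For (ii), it suffices to consider sequences along which $a/b$ converges. Use $\kappa=\kappa_0$ in (16) and pass to the limit. Then let $\eta\downarrow0$ and $\kappa_0\uparrow1$, and maximize over $B$ and the two choices of $(s_1,s_2)$. This gives the constant in (ii).

If the lower bound in (i) failed, there would be levels with $b\to0$ along which
$$\zeta=\frac{\sup_g\Delta(\alpha)}{a\min(1,\omega)}\to0.$$
Here $\zeta\ge0$, as the choice $g=f$ shows. Take $\kappa=(\sqrt\zeta+b)\min(1,1/\omega)$, so that $\kappa\to0$ and $\kappa\omega\to0$. Then (16) gives $\zeta\ge c'(\sqrt\zeta+b)$ for a fixed $c'>0$, a contradiction. ■

**Proof of Theorem 5.** Suppose that $q_{xy}(0)>0$ and that $\operatorname{sgn}q_{xy}$ increases somewhere on $[0,b]$. Applying (2) to the two levels involved gives $q_{xy}(0)\le b^2c_{xy}$. The sign of this convex quadratic has upward variation at most 2. The first assertion now follows from (1).

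For the second, we use the following result of Erdős et al. (1973). There is a constant $c>0$ such that, for arbitrarily large even $N$, some set of $N$ points in the plane, no three collinear, has at least $cN\log N$ halving lines. A halving line passes through two of the points and has $(N-2)/2$ points on each side.

Perturb the points $(x_i,y_i)$ slightly so that all connecting lines have distinct finite slopes, and put $\ell_i(z)=y_i-x_iz$. Let $T(z)$ be the set of indices of the $N/2$ largest values $\ell_i(z)$. As $z$ passes the slope of a halving line, $T(z)$ changes by exchanging two indices. It changes nowhere else. By considering a uniformly random colouring, we can colour the indices red and blue so that at least half of the exchanges involve both colours. Choose $z_0<\dots<z_k$, avoiding all ties, that interlace the exchanges.

Fix $s_*\in(0,b)$ and a small $\eta>0$. Let $m>0$ be small, and choose $t'\in(t,t+\eta)$ with $F_2(L>t')=\alpha-m/2$. On $\{L>t'\}$, set $g=(f_2/2,0)$, so that $r_s=L+s/2$ there. This uses $g_1$-mass at most $1/2$ and leaves no scores in $(t',t'+s/2)$.

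Choose disjoint sets $Y_1,\dots,Y_N$, each of $F_2$-mass $m/N$. Place $Y_i$ in $\{t-2\eta<L<t-\eta\}$ if $i$ is red, and in $\{t-4\eta<L<t-3\eta\}$ if $i$ is blue. Using (8) with both levels equal to $s_*$, steer $Y_i$ along
$$\tau_i(s)=t'+s/4+\xi^{3/2}\ell_i\big((s-s_*)/\xi\big).$$
For fixed $N$, the slopes tend to $1/4$ and the intercepts to $t'$ as $\xi\downarrow0$. For small $\xi$, we therefore have $0\le g_1,g_2\le Cf_2$ on the sets $Y_i$, with $C$ depending only on $t,\eta,s_*$. Hence $m$ can be fixed, independently of $N$, so that both total masses are at most 1.

By (9), at $s=s_*+\xi z_j$ we have, uniformly on $Y_i$,
$$r_s=t'+s/4+\xi^{3/2}\ell_i(z_j)+O(\xi^2).$$
For small $\xi$, these levels lie in $(0,b)$, and the test with false alarm rate $\alpha$ chooses class 1 exactly on
$$\{L>t'\}\cup\bigcup_{i\in T(z_j)}Y_i.$$
Each exchange involving both colours changes the detection rate by at least $\eta m/N$ in absolute value. The total variation is thus at least $\frac12c\eta m\log N$. The net change is at most 1 in absolute value, so the upward variation is at least $\frac14c\eta m\log N-\frac12$. Letting $N\to\infty$ completes the proof. ■
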